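# Bisecting Random Graphs with Skewed Degree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a minimum bisection of a sparse random graph with given expected degrees looks like, and whether it can be computed. For random graphs of large constant average degree, efficient exact algorithms are known when a very good bisection has been planted. We show that a sufficiently uneven degree distribution can replace the planting. There is a polynomial time algorithm, whose only input is the graph, that finds an *exactly* minimum bisection with high probability, provided that the average degree is a large constant and the distribution of the expected degrees satisfies one explicit inequality. The inequality holds for all power laws with exponent between 2 and 2.392. The graph may contain a weak planted partition, or none at all.

## 1 Introduction

A *bisection* of a graph splits the vertices into two sets of equal size, and its *width* is the number of edges between them. Finding a bisection of minimum width is NP-hard [15], and so algorithms for the problem have long been analyzed on random graphs. The results fall into two groups. If a bisection far better than a typical one is planted in the graph, then the optimum can be found efficiently [3, 4, 6, 11]. If nothing is planted and the average degree is a large constant, then the problem behaves like a spin glass [9], and no efficient exact algorithm is known.

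These results concern graphs in which all vertices have about the same expected degree. Many real networks have power law degrees instead, often with exponent between 2 and 2.4 [1]. For this reason Coja-Oghlan and Lanka [8] studied planted partitions in sparse random graphs with general degree distributions, and showed how to recover them from the graph alone.

Their first example is a power law graph with a planted bisection that contains 49% of the edges. However, simply sorting the vertices of that graph by degree gives a bisection with about 41% of the edges (see Section 2). This raises a question about their model: *what is its minimum bisection, and can we find it?*

We prove that a minimum bisection follows the degrees and ignores the planted partition, unless the planting is strong. This determines the optimum only up to a small constant fraction of the vertices. Our main result is that, for skewed degree distributions, the remaining vertices can also be placed optimally in polynomial time.

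Section 2 introduces the model and the results, Section 3 compares them with earlier work, and Section 4 presents the algorithm and the proofs.

## 2 The random graph model and the main result

Let $n$ be even, and split $V=\{1,\dots,n\}$ into classes $V_1,V_2$ of size $n/2$. Put $\sigma_u=1$ on $V_1$ and $\sigma_u=-1$ on $V_2$. Each vertex has a weight $w_u\ge0$. Given constants $d>0$ and $-1<\theta<1$, the random graph $G$ contains each edge $\{u,v\}$ independently with probability

$$p_{uv}=\min\Big\{1,\ (1+\theta\sigma_u\sigma_v)\,\frac{d\,w_uw_v}{n}\Big\}.$$

This is the symmetric case of the model of [8], with the probabilities capped at 1. For $\theta=0$ it is the Chung–Lu model [5], and nothing is planted.

We fix a random variable $w\geq 0$ with $\mathbf E[w]=1$ and make two assumptions.

1. In each class, the empirical distribution of the weights converges weakly to the law of $w$ as $n\to\infty$, and the average weight tends to 1.
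2. In a neighborhood of its median $\mu$, the variable $w$ has a continuous positive density $g$.

Thus the average degree is asymptotically $d$. No further bounds on the weights are required, and $w$ may have infinite variance. An event holds *with high probability* ("w.h.p.") if its probability tends to 1 as $n\to\infty$ with $d$ fixed.

The decisive quantities are

$$\kappa=\mathbf E|w-\mu|\qquad\text{and}\qquad \Gamma=\frac{2\mu^2g(\mu)}{\kappa}.$$

To measure the strength of the planting, let $L$ be the Lorenz curve of $w$. That is, $L(y)$ is the integral of the quantile function of $w$ over $[0,y]$. Then $L$ is convex, $1-2L(\frac12)=\kappa$, $L'(\frac12)=\mu$ and $L''(\frac12)=1/g(\mu)$. Define

$$\theta^*=\inf_{0<t\le1/2}\frac{\kappa^2-\big(1-L(\frac12+t)-L(\frac12-t)\big)^2}{\big(L(\frac12+t)-L(\frac12-t)\big)^2}.\tag{1}$$

The quotient is continuous and positive, tends to $1/\Gamma$ as $t\to0$, and equals $\kappa^2$ at $t=\frac12$. Hence $0<\theta^*\le\kappa^2$.

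**Theorem 1.** *There is a deterministic polynomial time algorithm $\mathcal A$ with the following property. Suppose that $\Gamma<1$ and $\theta<\theta^*$, and that $d$ exceeds a constant depending only on $\theta$ and the law of $w$. Then w.h.p. $\mathcal A$, given only $G$, outputs a minimum bisection of $G$.*

For the power law $\mathbf{Pr}[w>x]=(x/x_0)^{1-\tau}$, $x\ge x_0$, with exponent $\tau>2$, we have

$$\Gamma=\frac{\tau-2}{1-2^{-1/(\tau-1)}}.$$

So $\Gamma<1$ if and only if $\tau<2.392\ldots$. Heavy tails are not necessary: exponentially distributed weights give $\Gamma=\ln2$.

The next statement describes the optimum. It holds for every value of $\Gamma$.

**Proposition 2.** *Let $d$ be sufficiently large. If $\theta<\theta^*$, then w.h.p. every minimum bisection has width $\frac14(1-\kappa^2)dn+O(\sqrt d\,n)$, and one of its sides differs from $S_0=\{u:w_u\le\mu\}$ in $O(d^{-1/4}n)$ vertices of total weight $O(d^{-1/4}n)$. If $\theta>\theta^*$, then w.h.p. the minimum width is at most $\frac14(1-\kappa^2-c)dn$, where $c>0$ is independent of $d$.*

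In the example of [8] we have $\theta=0.02$ and $\tau=3$. (We read the weights there as proportional to $u^{-1/2}$, as the stated power law requires.) Then $\kappa=\sqrt2-1$, and $S_0$ cuts a fraction $(1-\kappa^2)/2\approx0.414$ of the edges. This particular distribution has $\Gamma>1$.

The condition $\Gamma<1$ is a convexity condition. By (4) below, for $y$ near $\frac12$ the $yn$ lightest vertices define a cut of size $F(y)dn+O(\sqrt d\,n)$, where $F=L(1-L)$. Moreover, $F''(\frac12)=(1-\Gamma)\kappa/g(\mu)$. Our algorithm replaces the size constraint by a Lagrange multiplier. If $\Gamma>1$, then $F$ is strictly concave near $\frac12$, and no multiplier makes $y=\frac12$ even a local optimum. Thus $\Gamma=1$ is the natural limit of the method. We do not prove that the problem is hard beyond it, and $\mathcal A$ does not provide a certificate of optimality.

## 3 Related work

Exact algorithms for random graphs with a planted bisection go back to Bui, Chaudhuri, Leighton and Sipser [4], who used flows, to Dyer and Frieze [11], and to Boppana [3]. The closest result to ours is due to Coja-Oghlan [6]. In our notation, his algorithm finds and certifies a minimum bisection if all weights equal 1 and $\theta\ge C\sqrt{\ln d/d}$. It covers constant $d$, where the planted bisection itself is not optimal. Coja-Oghlan, Cooley, Kang and Skubch [7] determined the limiting width in that regime. The algorithm of [8] handles general degrees, but it approximates the planted partition, which by Proposition 2 can be far from every minimum bisection.

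Much less is known without planting. The Erdős–Rényi graph has bisection width 0 below average degree $2\ln2$ and linear width above it [18]; see [10] for general degree sequences. Percus, Istrate, Gonçalves, Sumi and Boettcher [20] argue that just above $2\ln 2$ one can get within $O(\log n)$ of the optimum, and they discuss the difficulty of meeting the size constraint exactly. For large $d$ the width is governed by the Parisi formula [9], and near-optimal bisections of random regular graphs can be computed under a conjecture on the Sherrington–Kirkpatrick model [12]. To our knowledge, Theorem 1 is the first exact polynomial time result for a standard unplanted random graph model with large constant average degree.

We use several earlier ideas.

- The tendency of partitioning objectives to split a graph by degree is well documented, for instance by Karrer and Newman [17].
- Parametric minimum cuts [14, 21] solve size-constrained problems for those sizes that happen to occur in their chain of solutions [19].
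- Freezing a core of vertices with clear preferences goes back to Alon and Kahale [2] and is used in [6, 8].
- Our messages are a two-sided form of Warning Propagation, whose contraction properties are the main tool of [7].
- Helmuth, Lee, Perkins, Ravichandran and Wu [16] exploit strong random fields algorithmically in the Ising model.

In [2, 6, 7] the vertices outside the core form components of logarithmic size. In our analysis the unfrozen vertices induce a graph of average degree of order $d$, so that approach does not apply. Our two new ingredients are a bound on the difference between *consecutive* parametric cuts, valid for all $\Gamma<1$, and a rounding step that reaches size $n/2$ without any loss.

## 4 The algorithm and its analysis

Except in Section 4.4, the hypotheses of Theorem 1 are in force.

### 4.1 Notation and preliminaries

Constants $c>0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $d$ or $n$. We take $d$ large and then $n$ large, and $o(\cdot)$ refers to $n\to\infty$.

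Let $N(u)$ be the neighborhood of $u$ and $d_u$ its degree. Write $e(u,S)=|N(u)\cap S|$. Let $e(S)$ be the number of edges inside $S$, and $\operatorname{cut}(S)$ the number of edges leaving $S$. Put $\nu_u=1+w_u$, and write $w(S)$ and $\nu(S)$ for the sums over $S$. Define

$$h_u(S)=d_u-2e(u,S),\qquad \Psi_\lambda(S)=\operatorname{cut}(S)-\lambda|S|.$$

Adding $u$ to $S$ changes the cut by $h_u(S)$, and removing $u$ changes it by $-h_u(S)$. The function $\Psi_\lambda$ is submodular.

For a fixed set $S$ let $\bar h_u(S)=\mathbf E[h_u(S)]$, and put

$$y_i=1-\frac{4w(S\cap V_i)}n,\qquad M=\frac{y_1+y_2}2,\qquad M'=\frac{y_1-y_2}2.$$

By assumption 1 the weights are uniformly integrable, and in particular $\max_u w_u=o(n)$. Hence, for any $u$, the vertices $v$ for which $p_{uv}$ is capped have total weight $o(n)$. So, uniformly in $u$ and $S$,

$$\bar h_u(S)=dw_u\big(M+\theta\sigma_uM'+o(1)\big).\tag{2}$$

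Note that $M+\theta\sigma_uM'$ lies between $y_1$ and $y_2$.

Next we fix the constants. Let $\kappa(z)=1-2\mathbf E[w;\,w\le z]$ and $\psi(z)=z\kappa(z)$, so that $\kappa(\mu)=\kappa$. Since $\Gamma<1$, we can choose $0<\eta<\min\{\mu,1\}$ such that $g$ is continuous and positive on $[\mu-\eta,\mu+\eta]$, $\kappa(\mu+\eta)>0$, and

$$\gamma=\frac{2\max_{|z-\mu|\le\eta}z^2g(z)}{\kappa(\mu+\eta)}<1.$$

Set $\rho=\eta(1-\gamma)\kappa(\mu+\eta)/4$, $\varepsilon=\rho/100$ and $\delta=\varepsilon^2/1000$. On $[\mu-\eta,\mu+\eta]$ we have $\psi'(z)=\kappa(z)-2z^2g(z)\ge4\rho/\eta$. Hence $\psi$ increases there, and

$$\psi(\mu-\eta)\le\psi(\mu)-4\rho,\qquad\psi(\mu+\eta)\ge\psi(\mu)+4\rho.\tag{3}$$

Choose an integer $J\ge1$ with $(J+1)\gamma^J\le1/6$. A further large integer $Q$, independent of $d$, is chosen in Lemma 10.

We split the vertices into

$$V_-=\{u:w_u<\mu-\eta\},\qquad W=\{u:|w_u-\mu|\le\eta\},\qquad V_+=\{u:w_u>\mu+\eta\}.$$

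Since $\mu\le2$, all $u\notin V_+$ satisfy $w_u\le3$ and $\nu_u\le4$. We also fix a set $W_0\subseteq W$ of size $\lceil n^{1-1/(10Q)}\rceil$.

We need the inequalities of Bernstein, Chernoff and Finner [13].

**Fact 3.** *Let $X_1,\dots,X_k$ be independent random variables with sum $X$, and let $t>0$.*

1. *If $|X_i-\mathbf EX_i|\le b$ for all $i$, then $\mathbf{Pr}[|X-\mathbf EX|\ge t]\le2\exp(-t^2/(2\operatorname{Var}X+2bt/3))$.*
2. *If the $X_i$ are 0–1 variables, then $\mathbf{Pr}[X\ge t]\le(e\,\mathbf EX/t)^t$.*
3. *If each event $E_j$ is determined by some of the $X_i$, and no $X_i$ is used by more than two events, then $\mathbf{Pr}[\bigcap_jE_j]\le\prod_j\mathbf{Pr}[E_j]^{1/2}$.*

**Lemma 4.** *W.h.p. $G$ has the following properties.*

1. *$\sum_u|h_u(S)-\bar h_u(S)|\le9\sqrt d\,n$ for all $S\subseteq V$.*
2. *$e(Y)\le\varepsilon d\,\nu(Y)/2$ for all $Y$ with $\nu(Y)\le\delta n$.*
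3. *$e(Y)\le(1+\ln^{-1/2}n)|Y|$ for all $Y$ with $\nu(Y)\le\ln^2n$.*
4. *$d_u\le\nu_u\ln n$ and $e(u,W_0)\le\varepsilon d\nu_u$ for all $u$.*

*Proof.* Let $A$ be the adjacency matrix. For $x,x'\in\{\pm1\}^V$, the variable $x^t(A-\mathbf EA)x'$ is a sum of independent terms bounded by 2, and has variance at most $3dn$. It exceeds $9\sqrt d\,n$ with probability at most $2e^{-4n}$. A union bound over $x,x'$ gives item 1.

The other items follow from Fact 3.2. We have $\mathbf E[e(Y)]\le d\nu(Y)^2/n$. There are at most $(en/k)^k$ sets with $\lfloor\nu(Y)\rfloor=k\le\delta n$, and each violates item 2 with probability at most $(4ek/(\varepsilon n))^{2k}$. The total is at most $\sum_{1\le k\le\delta n}(16e^3k/(\varepsilon^2n))^k=o(1)$.

Item 3 fails with probability at most $\sum_{k\ge1}n^k(ed\ln^4n/n)^{(1+\ln^{-1/2}n)k}=o(1)$. A given vertex violates item 4 with probability at most $(3ed/\ln n)^{\ln n}+(6e|W_0|/(\varepsilon n))^{\varepsilon d}$. This is $o(1/n)$ once $\varepsilon d>10Q$. □

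If $x_u=-1$ on $S$ and $x_u=1$ elsewhere, then $4\operatorname{cut}(S)=\sum_u h_u(\emptyset)-\sum_ux_uh_u(S)$. Thus item 1 and (2) give, for all $S$,

$$\operatorname{cut}(S)=\tfrac14\big(1-M^2-\theta M'^2\big)dn+O(\sqrt d\,n).\tag{4}$$

Neither item 1 nor (4) uses the assumptions on $\Gamma$ and $\theta^*$.

### 4.2 The algorithm

**Algorithm 5.**
Input: A graph $G$ on an even number $n$ of vertices.
Output: A bisection of $G$.

Run Steps 1–4 for all $a,\lambda_0,D,Q\in\{1,\dots,n\}$, skipping any attempt that cannot be carried out. Output the best bisection found, or an arbitrary one if none is found.

1. Let $C_-$ be the largest set of vertices of degree at most $a$ such that $h_u(C_-)\le\lambda_0-2D$ for all $u\in C_-$. Let $C_+$ be the largest set of vertices of degree greater than $a$ such that $h_u(V\setminus C_+)\ge\lambda_0+2D$ for all $u\in C_+$. Call $S$ *admissible* if $C_-\subseteq S\subseteq V\setminus C_+$, and *$\lambda$-optimal* if it minimizes $\Psi_\lambda$ among the admissible sets.

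2. Let $\Lambda$ be the set of fractions in $[\lambda_0-D,\lambda_0+D]$ with denominator at most $Q$. For each $\lambda\in\Lambda$ compute a maximal chain of $\lambda$-optimal sets. Concatenate the chains in increasing order of $\lambda$. Find consecutive entries $S_1\subseteq S_2$ with $|S_1|\le n/2<|S_2|$, and let $\lambda_1\le\lambda_2$ be their parameters.

3. Check that each component of $G[S_2\setminus S_1]$ has at most one cycle. Among all $T$ with $S_1\subseteq T\subseteq S_2$, minimize
$$B(T)=\max_{i=1,2}\big(\Psi_{\lambda_i}(T)+\lambda_in/2\big).$$
Break ties by taking $|T|$ as close to $n/2$ as possible.

4. For $\lambda=p/q$ in lowest terms, a *$\lambda$-path* is a component of $G-C_+$ that is a path $v_1,\dots,v_q$ with
$$e(v_j,C_+)=\lfloor j\lambda\rfloor-\lfloor(j-1)\lambda\rfloor\quad\text{for all }j.$$
Try separately to bring each of $S_1,T,S_2$ to size $n/2$, as follows. If the set is too small, add the $\lambda_2$-paths disjoint from it, one after another and each in the order $v_1,\dots,v_q$. If it is too large, remove the $\lambda_1$-paths contained in it, one after another and each in reverse order. Stop as soon as the size is $n/2$.

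The families of sets in Step 1 are closed under union, so the *cores* $C_\pm$ exist. They are found by repeatedly deleting vertices that violate the conditions. For $\lambda\le\lambda'$, submodularity gives

$$\Psi_\lambda(S\cap S')+\Psi_{\lambda'}(S\cup S')\le\Psi_\lambda(S)+\Psi_{\lambda'}(S')-(\lambda'-\lambda)|S\setminus S'|.$$

So the $\lambda$-optimal sets are closed under union and intersection, and they are contained in all $\lambda'$-optimal sets if $\lambda<\lambda'$. One minimum cut computation finds the smallest $\lambda$-optimal set containing a given set, if there is one. This suffices for Step 2.

In Step 3, dynamic programming on trees gives the best $T$ of each size. A cycle is handled by trying both sides for one of its vertices. Hence the running time is polynomial on every input.

Here is the intuition. Moving a vertex of weight $z$ to the light side costs about $\kappa dz$ edges. A vertex of median weight has about $d\mu^2g(\mu)$ neighbors per unit of weight near $\mu$, and thus $\mu^2g(\mu)/\kappa$ neighbors per unit of cost. When it moves, the cost of each neighbor drops by 2, so it drags along about $\Gamma$ of them. If $\Gamma<1$, these avalanches die out and the chain of Step 2 has only small gaps. Steps 3 and 4 cross the gap that contains $n/2$.

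It suffices to analyze the run with $Q$ as in Section 4.1 and

$$a=\lfloor\mu d\rfloor,\qquad\lambda_0=\lfloor\psi(\mu)d\rfloor,\qquad D=\lfloor\rho d\rfloor.$$

**Proposition 6.** *W.h.p. the following statements hold.*

1. *One side of every minimum bisection is admissible.*
2. *All $(\lambda_0-D)$-optimal sets have fewer than $n/2$ vertices, and all $(\lambda_0+D)$-optimal sets have more than $n/2$ vertices.*
3. *For every $\lambda\in\Lambda$ there are at least $n^{0.8}$ $\lambda$-paths.*

Let $S_i$ be $\lambda_i$-optimal, where $\lambda_i\in\Lambda$. We call $(S_1,S_2)$ *tight* in either of two cases.

- (a) $\lambda_1<\lambda_2$ are consecutive in $\Lambda$, $S_1$ is the largest $\lambda_1$-optimal set, and $S_2$ is the smallest $\lambda_2$-optimal set.
- (b) $\lambda_1=\lambda_2$, $S_1\subsetneq S_2$, and no $\lambda_1$-optimal set lies strictly between them.

The pair found in Step 2 is tight. The heart of the analysis is the following result.

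**Theorem 7.** *W.h.p., for every tight pair $(S_1,S_2)$, each component of $G[S_2\setminus S_1]$ has at most $n^{0.6}$ vertices and at most one cycle.*

### 4.3 Proof of Theorem 1

Assume the conclusions of Proposition 6 and Theorem 7. Then Steps 2 and 3 can be carried out.

We first show that $B(T)$ is a lower bound on the minimum width. Let $S^*$ be an admissible side of a minimum bisection, so that $B(S^*)=\operatorname{cut}(S^*)$. By submodularity and the optimality of $S_1$, passing from $S^*$ to $S^*\cup S_1$ does not increase $\Psi_{\lambda_1}$. As the set grows and $\lambda_2\ge\lambda_1$, it does not increase $\Psi_{\lambda_2}$ either. Symmetrically, intersecting the result with $S_2$ increases neither function. Therefore

$$\lceil B(T)\rceil\le\operatorname{cut}(S^*).\tag{5}$$

Next we show that $T$ has nearly the right size. On the sets between $S_1$ and $S_2$, each $\Psi_\lambda$ is a constant plus a sum of separate contributions from the components of $G[S_2\setminus S_1]$. So adding the rest of a component to $T$ cannot increase $\Psi_{\lambda_2}$, and removing a component from $T$ cannot increase $\Psi_{\lambda_1}$. The maximum in $B$ is attained by $i=2$ on sets of size at most $n/2$, and by $i=1$ on sets of size at least $n/2$. The tie-breaking rule therefore gives $\big||T|-n/2\big|\le n^{0.6}$.

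In case (b) the same additivity shows that $G[S_2\setminus S_1]$ is connected. Hence $S_1$ and $S_2$ also have size within $n^{0.6}$ of $n/2$, and $B(S_1)=B(S_2)=B(T)$.

Now consider a $\lambda$-path with $\lambda\in\Lambda$. Its vertices satisfy $h_v(C_-)>\lambda-3\geq\lambda_0-2D$, so it avoids both cores. Its intersection with an admissible set can thus be changed freely, and contributes additively to $\Psi_\lambda$. For $0\le j<k\le q$,

$$\operatorname{cut}(\{v_{j+1},\dots,v_k\})=\lceil k\lambda\rceil-\lfloor j\lambda\rfloor+\mathbf 1\{j>0\}.\tag{6}$$

This is at least $\lambda(k-j)$, with equality only for the whole path. Consequently, a $\lambda$-optimal set contains each $\lambda$-path entirely or not at all. The smallest such set contains none of these paths, and the largest contains all of them.

In case (a) it follows that $T$ contains all $\lambda_1$-paths and avoids all $\lambda_2$-paths, so Step 4 succeeds on $T$. In case (b), at least half of the $\lambda_1$-paths are disjoint from $S_1$, or at least half are contained in $S_2$. So Step 4 succeeds on $S_1$ or on $S_2$.

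Let $T'$ be the set just identified, and put $r=n/2-|T'|$. By (6), Step 4 changes the cut by $\lceil\lambda_2r\rceil$ if $r\ge0$, and by $\lceil\lambda_1r\rceil$ if $r<0$. The resulting bisection has width $\lceil B(T')\rceil=\lceil B(T)\rceil$. By (5) it is a minimum bisection. □

### 4.4 Proof of Proposition 2

Let $|S|=n/2$ and $|S\cap V_1|=(\frac12+t)\frac n2$, and abbreviate $L_\pm=L(\frac12\pm t)$. Up to $o(1)$, the pair $(y_1,y_2)$ lies in the rectangle

$$[2L_--1,\,1-2L_+]\times[2L_+-1,\,1-2L_-].$$

At two corners we have $|M|=1-L_+-L_-$ and $|M'|=|L_+-L_-|$. At the other two, $M=0$ and $|M'|\le1$. By (1), the bound $\theta^*\le\kappa^2$ and convexity,

$$M^2+\theta^*M'^2\le\kappa^2+o(1).\tag{7}$$

The corner $(1-2L_+,1-2L_-)$ is attained by taking the lightest vertices of each class. If $\theta>\theta^*$, then a suitable $t$ gives $M^2+\theta M'^2\ge\kappa^2+2c$. Now (4) proves the last assertion.

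Let $\theta<\theta^*$, and let $S$ be the side of a minimum bisection with the larger value of $M$. Comparing it with the $n/2$ lightest vertices by means of (4), we get $M^2+\theta M'^2\ge\kappa^2-O(d^{-1/2})$. Together with (7) this yields $M'^2=O(d^{-1/2})$ and $M=\kappa+O(d^{-1/2})$, and hence the formula for the width.

Since $|S|=n/2$, we also have

$$M=\kappa-\frac2n\sum_{u\in S\triangle S_0}|w_u-\mu|+o(1).$$

So the sum is $O(n/\sqrt d)$. Only $O(d^{-1/4}n)$ vertices have $|w_u-\mu|\le d^{-1/4}$, and $\nu_u\le3+|w_u-\mu|$. Therefore $\nu(S\triangle S_0)=O(d^{-1/4}n)$. □

The last step also applies to $T_0=\{u:d_u\le\mu d\}$. Indeed, $|w_u-\mu|\le|w_u-d_u/d|$ on $T_0\triangle S_0$, so Lemma 4.1 gives

$$\nu(T_0\triangle S_0)=O(d^{-1/4}n).\tag{8}$$

### 4.5 Proof of Proposition 6: The cores

Let $Z_0$ be the set of all $u\notin W$ such that

$$|e(u,X)-\mathbf E[e(u,X)]|>\varepsilon d\nu_u\quad\text{for some }X\in\{V_-,\,V_+,\,W\setminus W_0\}.\tag{9}$$

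Start with $Z=Z_0$. As long as some $u\notin W\cup Z$ has more than $\varepsilon d\nu_u$ neighbors in $Z$, add it to $Z$. Finally, put $F_\pm=V_\pm\setminus Z$. These sets are determined by $G-W_0$.

**Lemma 8.** *W.h.p. the following statements hold.*

1. *$\nu(Z)=O(n/\sqrt d)$.*
2. *Every $K$ for which $G[K]$ is connected satisfies $\nu(K\cap Z)\le4(\nu(K)+\ln n)/\sqrt d$.*
3. *$F_-\subseteq C_-$ and $F_+\subseteq C_+$. Moreover, $h_u(V\setminus F_+)\ge\lambda_0+3\rho d\max\{1,\nu_u/4\}$ for all $u\in F_+$.*

*Proof.* Since $2e(u,X)=h_u(\emptyset)-h_u(X)$, Lemma 4.1 gives $\nu(Z_0)=O(n/\sqrt d)$. Call $Y\subseteq Z$ *closed* if, for each $u\in Y\setminus Z_0$, it contains all neighbors of $u$ that entered $Z$ before $u$. Then $e(Y)\ge\varepsilon d\,\nu(Y\setminus Z_0)$. By Lemma 4.2,

$$\nu(Y)\le2\nu(Y\cap Z_0)\quad\text{for all closed }Y\text{ with }\nu(Y)\le\delta n.\tag{10}$$

Every intermediate set in the construction of $Z$ is closed, and each step increases $\nu$ by $o(n)$. So $\nu(Z)\le2\nu(Z_0)$, which is item 1.

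For item 2 we first show that w.h.p. all connected $K$ satisfy

$$\nu(K\cap Z_0)\le(\nu(K)+\ln n)/\sqrt d.\tag{11}$$

Fix a set $K$ of size $k$ and a tree $\mathcal T$ on $K$. Given $\mathcal T\subseteq G$, the graph is distributed as $G'\cup\mathcal T$, where $G'$ is an unconditioned copy of $G$. The vertices $u$ whose degree in $\mathcal T$ is at least $\varepsilon d\nu_u/2$ contribute at most $4k/(\varepsilon d)$ to $\nu(K)$. So if (11) fails, there is $Y\subseteq K$ with $\nu(Y)\ge(\nu(K)+\ln n)/(2\sqrt d)$ such that every $u\in Y$ satisfies (9) in $G'$, with $\varepsilon/2$ in place of $\varepsilon$. By Facts 3.1 and 3.3, this has probability at most $e^{-2cd\nu(Y)}$ for a given $Y$.

For $k\ge2$, Cayley's formula gives

$$\sum_{\mathcal T}\prod_{\{u,v\}\in\mathcal T}w_uw_v=w(K)^{k-2}\prod_{u\in K}w_u\le k!\,e^{2\nu(K)}.$$

Hence $\sum_{\mathcal T}\mathbf{Pr}[\mathcal T\subseteq G]\le(2d/n)^{k-1}k!\,e^{2\nu(K)}$, which is also true for $k=1$. Summing over $K$ and $Y$ and using $\nu(K)\ge k$, we see that (11) fails with probability at most

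$$n^{1-c\sqrt d}\sum_{k\ge1}\big(4d\,e^{2-c\sqrt d}\big)^k=o(1).$$

Given a connected $K$, let $Y$ be the smallest closed set containing $K\cap Z$. Then $K\cup Y$ is connected. By (10) and (11), $\nu(Y)\le2(\nu(K)+\nu(Y)+\ln n)/\sqrt d$, and item 2 follows.

For item 3, note that a vertex $u\in F_-\cup F_+$ does not satisfy (9). It also has at most $\varepsilon d\nu_u$ neighbors in each of $Z$ and $W_0$. Thus $|d_u-dw_u|\le5\varepsilon d\nu_u$, which gives $d_u\le a$ on $F_-$ and $d_u>a$ on $F_+$. For $u\in F_-$, (2) and (3) yield

$$h_u(F_-)\le dw_u\kappa(\mu-\eta)+7\varepsilon d\nu_u\le d(\psi(\mu)-3\rho)\le\lambda_0-2D.$$

For $u\in F_+$ put $s=w_u/(\mu+\eta)\ge\max\{1,\nu_u/4\}$. Then

$$h_u(V\setminus F_+)\ge dw_u\kappa(\mu+\eta)-7\varepsilon d\nu_u\ge ds\big(\psi(\mu+\eta)-\rho\big)\ge\lambda_0+3\rho ds.$$

So $F_\pm$ satisfy the conditions of Step 1, and they are contained in $C_\pm$. □

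We now prove the three parts of Proposition 6.

*Part 1.* Let $S^*$ be the side of a minimum bisection described in Proposition 2. There are $\Omega(n)$ vertices with weight in $[\mu-\rho/4,\mu]$. By Proposition 2, (2) and Lemma 4.1, one of them lies in $S^*$ and has $h_v(S^*)\ge d(\psi(\mu)-\rho/2)$. Similarly, some $u\notin S^*$ has $h_u(S^*)\le d(\psi(\mu)+\rho/2)$.

Exchanging any $u\notin S^*$ with any $v\in S^*$ cannot decrease the cut, so $h_u(S^*)\ge h_v(S^*)-2$. Therefore

$$h_u(S^*)\ge\lambda_0-D\ \text{ for all }u\notin S^*,\qquad h_v(S^*)\le\lambda_0+D\ \text{ for all }v\in S^*.\tag{12}$$

Suppose that $S^*$ is not admissible, and let $Y$ be a component of $G[C_-\setminus S^*]$ or of $G[C_+\cap S^*]$. In the first case, $h_u(S^*)\le h_u(C_-)+2e(u,Y)$ for $u\in Y$. In the second, $h_u(S^*)\ge h_u(V\setminus C_+)-2e(u,Y)$, and the same holds with $F_+$ in place of $C_+$.

By (12), every $u\in Y$ thus has $e(u,Y)\ge D/2$. If $u\in F_+$, then Lemma 8.3 also gives $e(u,Y)\ge\rho d\nu_u/4$. Hence $e(u,Y)\ge10\varepsilon d\nu_u$ for all $u\in Y\setminus Z$.

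Since $G[Y]$ has large minimum degree, Lemma 4.3 forces $\nu(Y)>\ln^2n$. Then Lemma 8.2 gives $\nu(Y\setminus Z)\ge\nu(Y)/2$, and so $e(Y)\ge2\varepsilon d\,\nu(Y)$. But $Y\subseteq T_0\triangle S^*$, so $\nu(Y)\le\delta n$ by (8) and Proposition 2. This contradicts Lemma 4.2.

*Part 2.* If $S$ is $\lambda$-optimal and $\lambda\in\Lambda$, then $h_u(S)\le\lambda$ on $S$ and $h_u(S)\ge\lambda$ outside $S$. For vertices of the cores this follows from Step 1, and for the others from optimality.

Let $\lambda=\lambda_0+D$. As $F_-\subseteq S\subseteq V\setminus F_+$, there is $z\in[\mu-\eta,\mu+\eta]$ with $\max\{y_1,y_2\}=\kappa(z)+O(d^{-1/2})$. Put $z'=\min\{z,\mu\}$. By (2), every $u$ with $w_u\le z'+\rho/2$ satisfies

$$\bar h_u(S)\le d\big(\psi(z')+\rho/2+O(d^{-1/2})\big)\le\lambda-\rho d/3.$$

By Lemma 4.1, all but $O(n/\sqrt d)$ of these vertices belong to $S$. Hence $\kappa(z)\le\kappa(z'+\rho/2)+O(d^{-1/2})$, which rules out $z'=z$. So $z'=\mu$, and $|S|>n/2$.

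For $\lambda=\lambda_0-D$ use $\min\{y_1,y_2\}$ and $z'=\max\{z,\mu\}$. The same argument shows that $S$ contains only $O(n/\sqrt d)$ vertices of weight at least $z'-\rho/2$. They lie in $W\cup Z$, so their total weight is $O(n/\sqrt d)$. Again $z'=\mu$, and $|S|<n/2$.

*Part 3.* Condition on $G-W_0$, and assume Lemma 8.1. For $\lambda=p/q$, let $X$ count the induced paths $v_1,\dots,v_q$ in $W_0$ such that each $v_j$ has exactly $\lfloor j\lambda\rfloor-\lfloor(j-1)\lambda\rfloor$ neighbors in $F_+$ and no further neighbors off the path.

The numbers of neighbors of $v_j$ inside and outside $F_+$ are asymptotically Poisson with bounded means, and the first mean is bounded away from 0. So for some $c_d>0$,

$$\mathbf E[X]\ge c_d|W_0|^qn^{1-q}\ge c_dn^{0.9}.$$

Two such paths are equal, reverse to each other, or disjoint. For disjoint sequences, the two events share only the requirement that no edge joins the sequences. Hence $\mathbf E[X^2]\le2\mathbf E[X]+(1+o(1))\mathbf E[X]^2$, and w.h.p. $X\ge2n^{0.8}$.

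The vertices of these paths have degree less than $\lambda+3$, so they are not in $C_+$. Since $F_+\subseteq C_+$, the paths are $\lambda$-paths. Finally, $|\Lambda|$ is bounded as $n\to\infty$. □

### 4.6 Proof of Theorem 7: The gap between consecutive cuts

The number of possible pairs $(\lambda_1,\lambda_2)$ is bounded, so we fix one. Let $q_i$ be the denominator of $\lambda_i$, and put $\omega=1/q_1+1/q_2$. Consecutive Farey fractions of order $Q$ satisfy $\lambda_2-\lambda_1=1/(q_1q_2)$ and $q_1+q_2>Q$. So in both cases (a) and (b),

$$2/Q\le\omega\le2,\qquad\lambda_2-\lambda_1\le\omega/Q.\tag{13}$$

We shall count the paths of $G[S_2\setminus S_1]$. To do so, we bound the gain from moving a vertex to the light side by two quantities that are computed locally.

Write $[x]=\max\{-1,\min\{1,x\}\}$ and $R=\lceil\ln^2d\rceil$. For an induced subgraph $H$ of $G$, a vertex $v$ of $H$ and $r\ge0$, define a *message* $m_v(H,r)=(m^1_v,m^2_v)$. It is $(1,1)$ for $v\in V_-$ and $(-1,-1)$ for $v\in V_+$. For $v\in W$, put $m_v(H,0)=(-1,1)$ and

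$$m_v^i(H,r+1)=\Big[\lambda_i+\sum_{x\in N(v)\cap H}m_x^i(H-v,r)\Big].$$

For a sequence $P$ of distinct vertices and $u\in P\cap W$, define the *field* $f_u=(f_u^1,f_u^2)$ by

$$f_u^i=\lambda_i+\sum_{v\in N(u)\setminus P}m_v^i(G-P,R).$$

Then $f_u^1\le f_u^2$ and $f_u^i\in q_i^{-1}\mathbb Z$. A sequence of fields is *balanced* if every nonempty run $I$ of consecutive entries satisfies

$$\sum_If^1<2\qquad\text{and}\qquad\sum_If^2>-2.\tag{14}$$

We first study the limiting distribution of the fields. From now on, all integrals over $z$ range over $[\mu-\eta,\mu+\eta]$.

Define probability measures $\Pi_r$ on $[-1,1]^2$ recursively. Each of them puts mass $\mathbf E[w;\,w<\mu-\eta]$ on $(1,1)$ and mass $\alpha=\mathbf E[w;\,w>\mu+\eta]$ on $(-1,-1)$. The remaining mass of $\Pi_0$ is placed on $(-1,1)$. Given $\Pi_r$, let $f(t)$ be the compound Poisson process of rate 1 that starts at $(\lambda_1,\lambda_2)$ and has jump distribution $\Pi_r$. The remaining part of $\Pi_{r+1}$ is

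$$\int zg(z)\operatorname{Law}\big([f^1(zd)],[f^2(zd)]\big)\,\mathrm dz.$$

With jump distribution $\Pi_R$, define the finite measure

$$\Xi=d\int z^2g(z)\operatorname{Law}\big(f(zd)\big)\,\mathrm dz.$$

It counts the choices for one interior vertex of a path according to its field. Its total mass is of order $d$. The next lemma shows that this mass is spread thinly.

**Lemma 9.** *Let $X(t)$ be a real compound Poisson process of rate 1 with any starting point. Suppose that its jumps lie in $[-1,1]$ and equal $-1$ with probability at least $\alpha$. Then every half-open interval $I$ of length 2 satisfies*

$$d\int z^2g(z)\,\mathbf{Pr}[X(zd)\in I]\,\mathrm dz\le\gamma.$$

*Proof.* Note that $2\alpha-1=\kappa(\mu+\eta)>0$. The function $\varphi(x)=\min\{1,(\alpha/(1-\alpha))^{\lfloor x\rfloor}\}$ is nondecreasing and takes values in $[0,1]$. Its expected change in one jump from $x$ is at most

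$$\alpha\varphi(x-1)+(1-\alpha)\varphi(x+1)-\varphi(x)=-(2\alpha-1)\mathbf 1\{0\le x<1\}.$$

Hence the expected total time that $X$ spends in $[0,1)$ is at most $1/\kappa(\mu+\eta)$. By translation the same holds for $[x,x+1)$, and by Fatou's lemma for $(x,x+1]$. Now substitute $t=zd$ and use the definition of $\gamma$. □

**Lemma 10.** *If $Q$ is a sufficiently large constant and $d$ is large, then the balanced sequences of length $J$ have $\Xi^{\otimes J}$-measure at most $1/3$.*

*Proof.* In this proof the implicit constants do not depend on $Q$. Let $\Delta_r=\int(m^2-m^1)\,\mathrm d\Pi_r$. For $\Phi\ge0$, the identity $\mathbf E[Y\phi(Y)]=\mathbf E[Y]\,\mathbf E[\phi(Y+1)]$ for Poisson variables $Y$ gives, with $f=f(t)$,

$$\mathbf E[(f^2-f^1)\Phi(f)]=(\lambda_2-\lambda_1)\mathbf E[\Phi(f)]+t\int(m^2-m^1)\,\mathbf E[\Phi(f+m)]\,\mathrm d\Pi_r(m).\tag{15}$$

For any real $y$,

$$[f^2+y]-[f^1+y]=(f^2-f^1)\int_0^1\mathbf 1\{|y+(1-s)f^1+sf^2|<1\}\,\mathrm ds.$$

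Lemma 9 applies to each process $(1-s)f^1+sf^2$. So (15) yields

$$\int zg(z)\,\mathbf E\big([f^2(zd)+y]-[f^1(zd)+y]\big)\,\mathrm dz\le\gamma\Big(\Delta_r+\frac{\lambda_2-\lambda_1}{d(\mu-\eta)}\Big).\tag{16}$$

For $y=0$ the left side is $\Delta_{r+1}$. As $\Delta_0\le2$ and $\gamma<1$, we obtain from (13), for large $d$,

$$d\Delta_R\le2d\gamma^R+O(\lambda_2-\lambda_1)=O(\omega/Q).\tag{17}$$

If $f^1<3$ and $f^2>-3$, then either $f^1\in[-5,3)$ or $[f^2+4]-[f^1+4]=2$. The first event has $\Xi$-measure at most $4\gamma$ by Lemma 9. The second has measure $O(\omega/Q)$ by (16), (17) and $z\le3$. So for large $Q$,

$$\Xi(f^1<3,\ f^2>-3)\le5.\tag{18}$$

Now apply (15) with $\Phi=\mathbf 1\{f^1<2,\ f^2>-2\}$. By (17) and (18),

$$\int(f^2-f^1)\,\Phi\,\mathrm d\Xi\le5(\lambda_2-\lambda_1+3d\Delta_R)=O(\omega/Q).$$

Every entry of a balanced sequence has $\Phi=1$. By Markov's inequality and (18), the balanced sequences in which some entry has $f^2-f^1\ge\omega/J$ have measure $O(J^25^J/Q)$. We choose $Q$ so that this is at most $1/6$.

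Consider any other balanced sequence. The two sums in (14) differ by less than $\omega$, and they lie in $q_1^{-1}\mathbb Z$ and $q_2^{-1}\mathbb Z$ respectively. So no integer lies strictly between them. Thus the second sum is at most 2 and the first is at least $-2$.

It follows that the midpoints $x_j=(f_j^1+f_j^2)/2$ have sum in $(-2,2)$ over every run. Hence the $J+1$ partial sums $0,\ x_1,\ x_1+x_2,\dots$ all lie in $[s,s+2)$, where $s$ is their minimum.

Fix the position of the minimum, and integrate over the entries one at a time, moving outward from that position. Each $x_j$ is confined to a half-open interval of length 2 determined by the earlier ones. By Lemma 9 the total measure is at most $(J+1)\gamma^J\le1/6$. □

We return to $G$, and assume the conclusions of Lemmas 4 and 8. Let $(S_1,S_2)$ be tight with parameters $\lambda_1,\lambda_2$, and let $P$ be a path in $G[S_2\setminus S_1]$. By Lemma 8.3, $P\subseteq W\cup Z$. Let $G_P$ be $G$ without the edges of $P$.

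For $u\in P\cap W$, let $K_u$ be the set of vertices within distance $R$ of $u$ in $G[\{u\}\cup(W\setminus P)]$. For $u\in P\setminus W$, put $K_u=\{u\}$. Call $u\in P$ *clean* if

- $u\in W$ and $G[K_u]$ is a tree,
- $K_u$ is disjoint from $K_{u'}$ for all other $u'\in P$, and
- no edge of $G_P$ joins $K_u$ to $Z$ or to another $K_{u'}$.

**Lemma 11.** *Every run $I\ne P$ of consecutive clean vertices satisfies (14).*

*Proof.* The set $K=\bigcup_{u\in I}K_u$ induces a tree. For $X\subseteq I$, let $\Theta(X)$ be the minimum of $\Psi_{\lambda_1}(S)$ over all $S$, admissible or not, that agree with $S_1$ outside $K$ and satisfy $S\cap I=X$.

Root each $K_u$ at $u$. For $v\in K\setminus I$, consider the minimum contribution to $\Psi_{\lambda_1}$ of the subtree at $v$ and its incident edges. Define the *pull* of $v$ as the amount by which this minimum drops when the parent of $v$ is moved into $S$. A vertex outside $K$ has pull 1 if it lies in $S_1$, and pull $-1$ otherwise. Minimizing over the two sides for $v$ shows that its pull is $[\lambda_1+\Sigma]$, where $\Sigma$ is the total pull of its neighbors other than the parent.

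By cleanness, an edge of $G_P$ that leaves $K$ ends in $F_-$, in $F_+$, or in $W\setminus P$. In the first two cases the endpoint has pull $1$ and $-1$ respectively. The third case occurs only at depth $R$, and then the pull is at least $-1$. By induction, each pull is at least the corresponding message $m^1$. At most two edges of $P$ leave $I$, so

$$\Theta(\emptyset)-\Theta(I)\ge\sum_{u\in I}f_u^1-2.$$

Suppose that the right side is nonnegative, and let $S$ attain $\Theta(I)$. Then $\Psi_{\lambda_1}(S)\le\Theta(\emptyset)\le\Psi_{\lambda_1}(S_1)$.

We claim that $S$ is admissible. The set $Y=C_-\setminus S$ lies in $K\setminus I$, so it induces a forest. If it is nonempty, some $v\in Y$ has $e(v,Y)\le1$. Then $h_v(S)\le\lambda_0-2D+2<\lambda_1$, and adding $v$ would improve $S$. So $Y$ is empty, and likewise $C_+\cap S$ is empty.

Thus $S$ is $\lambda_1$-optimal and contains $I$. In case (a) this contradicts the maximality of $S_1$. In case (b) the optimal set $(S\cup S_1)\cap S_2$ contains $I$ and misses $P\setminus I$. It lies strictly between $S_1$ and $S_2$, which is again a contradiction.

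This proves the first inequality of (14). The second follows in the same way from $S_2$, $\lambda_2$ and the upper bounds $m^2$. □

Put $\ell_0=\lceil2J\ln n\rceil$ and $\beta=d^{-1/3}\ln n$.

**Lemma 12.** *If $P$ has at most $\ell_0$ vertices, then $\nu(P\setminus W)\le\beta$, and at most $\beta$ vertices of $P$ are not clean.*

*Proof.* Each unclean $u$ lies in a connected subgraph of $G_P[W\cup Z]$ with at most $2R+2$ vertices that contains a cycle, a second vertex of $P$, or a vertex of $Z$. Let $K$ consist of $P$ and the vertices of these subgraphs. Then $K$ is connected, $|K|=O(R\ln n)$ and $\nu(K\setminus Z)\le4|K|$. Lemma 8.2 gives

$$\nu(K\cap Z)=O(R\ln n/\sqrt d)\le\beta/2.$$

This proves the first assertion. It also shows that $\nu(K)\le\ln^2n$, so $e(K)-|K|+1=o(\ln n)$ by Lemma 4.3.

Every component $C$ of $G_P[K]$ meets $P$. Writing $e_C$ for its number of edges, we have

$$e(K)-|K|+1=\sum_C\big(e_C-|C|+|C\cap P|\big).$$

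Each summand is nonnegative. It is at least $|C\cap P|/2$ if $C$ contains a cycle or two vertices of $P$. Hence components of these two kinds contain $o(\ln n)$ vertices of $P$. Any other unclean vertex is the only vertex of $P$ in a component that meets $Z$, and there are at most $\beta/2$ such components. □

**4.6.1 Proof of Theorem 7.** Let $\mathcal E_P$ be the event that, for $i=1,2$ and for each of the finitely many possible messages $m$,

$$\Big|\frac2n\,w\big(\{v\in V_i\setminus P:m_v(G-P,R)=m\}\big)-\Pi_R(m)\Big|\le\zeta_n.$$

Here $\zeta_n$ tends to 0 sufficiently slowly. The event depends only on $G-P$.

A vertex of $W$ with weight $z$ has asymptotically a Poisson number of neighbors with mean $zd$. Their weights follow the size-biased law of $w$, whatever the class of the vertex. So the exploration that determines a message converges to the branching process that defines $\Pi_R$. Explorations from two random vertices are asymptotically independent. By Chebyshev's inequality, $\mathcal E_\emptyset$ holds w.h.p., even with $\zeta_n/2$ in place of $\zeta_n$.

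If $\nu(P)\le\ln^2n$, then by Lemma 4.4 the deletion of $P$ changes only polylogarithmically many messages, all at vertices of $W$. Hence w.h.p. $\mathcal E_P$ holds for all such $P$ simultaneously.

Let $P=(u_1,\dots,u_\ell)$ be a sequence of $\ell\le\ell_0$ distinct vertices. Split its interior, from the left, into $b=\max\{0,\lfloor(\ell-2)/J\rfloor\}$ *blocks* of $J$ consecutive vertices. At most $J+1$ vertices lie in no block. Call $P$ *critical* if

- $P$ is a path of $G$, $\nu(P\setminus W)\le\beta$, and $\mathcal E_P$ holds, and
- all but at most $\beta$ blocks lie in $W$ and have balanced fields.

By Lemmas 11 and 12, w.h.p. the following is true for all tight pairs with parameters $\lambda_1,\lambda_2$: every path of $G[S_2\setminus S_1]$ with at most $\ell_0$ vertices is critical.

We bound the expected number of critical sequences of length $\ell$. Let $k_j\le2$ be the degree of $u_j$ in the path. The edges of $P$ are present with probability at most

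$$n\prod_{j<\ell}(1+\theta\sigma_{u_j}\sigma_{u_{j+1}})\prod_{j\le\ell}\frac{d\,w_{u_j}^{k_j}}n.\tag{19}$$

The other conditions are independent of all pairs inside $P$. Given $G-P$, the fields of distinct vertices of $P\cap W$ are independent. On $\mathcal E_P$, Poisson approximation shows that $f_u$ is within $o(1)$ of $f(w_ud)$ in total variation. The error is uniform, because $\max_vp_{uv}=o(1)$ for $u\in W$.

Since $\nu(P\setminus W)\le\beta$, we may multiply (19) by $e^{\beta-\nu(P\setminus W)}$. Fix the classes of the $u_j$ and the set of exceptional blocks, and sum over the vertices.

- A position that lies in an exceptional block, or in no block, contributes at most $9d/2$. Indeed, $w_u^{k_j}\le9$ on $W$, and $w_u^{k_j}e^{-\nu_u}\le1$ elsewhere.
- Any other block contributes at most $2^{-J}(1/3+o(1))\le2^{-J}\cdot3/8$. This follows from Lemma 10 and assumption 1, since the limiting probability of being balanced is continuous in the $J$ weights.

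The sum of $2^{-\ell}\prod_j(1+\theta\sigma_{u_j}\sigma_{u_{j+1}})$ over all class sequences equals 1. So the expected number of critical sequences of length $\ell$ is at most

$$\begin{aligned}
ne^\beta(9d)^{J+1}\sum_{j\le\beta}\binom bj(9d)^{Jj}(3/8)^{b-j}
&\le n(9d)^{J+1}\big(8e(9d)^J\big)^{\beta}\,(1/8+3/8)^b\\
&\le n^{1.1}\,2^{-\ell/J}.
\end{aligned}\tag{20}$$

The last inequality holds for large $d$ because $\beta=d^{-1/3}\ln n$. We draw three conclusions from (20).

First, for $\ell=\ell_0$ the bound is $o(1)$. So w.h.p. $G[S_2\setminus S_1]$ has no path on $\ell_0$ vertices, and all of its paths are critical.

Second, by Markov's inequality there are w.h.p. at most $n^{1.2}$ critical sequences. A component with $k$ vertices contains at least $k^2$ directed paths, so $k\le n^{0.6}$.

Third, a connected graph with two cycles contains a theta graph, or two cycles that meet in one vertex or are joined by a path. Each of these consists of a path and two further edges between vertices of that path. In a critical sequence all weights are at most $\ln n$. So each further edge is present with probability at most $2d\ln^2n/n$, independently of criticality. By (20), the expected number of critical sequences with two further edges is $n^{-0.9+o(1)}$. Hence w.h.p. no component has two cycles. □

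## References

1. Albert, R., Barabási, A.-L.: Statistical mechanics of complex networks. Rev. Mod. Phys. **74** (2002) 47–97.
2. Alon, N., Kahale, N.: A spectral technique for coloring random 3-colorable graphs. SIAM J. Comput. **26** (1997) 1733–1748.
3. Boppana, R.B.: Eigenvalues and graph bisection: an average-case analysis. Proc. 28th FOCS (1987) 280–285.
4. Bui, T.N., Chaudhuri, S., Leighton, F.T., Sipser, M.: Graph bisection algorithms with good average case behavior. Combinatorica **7** (1987) 171–191.
5. Chung, F., Lu, L.: Connected components in random graphs with given expected degree sequences. Annals of Combinatorics **6** (2002) 125–145.
6. Coja-Oghlan, A.: A spectral heuristic for bisecting random graphs. Random Structures and Algorithms **29** (2006) 351–398.
7. Coja-Oghlan, A., Cooley, O., Kang, M., Skubch, K.: The minimum bisection in the planted bisection model. Theory of Computing **13**(8) (2017) 1–22.
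8. Coja-Oghlan, A., Lanka, A.: Partitioning random graphs with general degree distributions. Proc. 5th IFIP TCS (2008), IFIP 273, Springer, 127–141.
9. Dembo, A., Montanari, A., Sen, S.: Extremal cuts of sparse random graphs. Ann. Probab. **45** (2017) 1190–1217.
10. Dhara, S., Mukherjee, D., Sen, S.: Phase transitions of extremal cuts for the configuration model. arXiv:1611.03075.
11. Dyer, M.E., Frieze, A.M.: The solution of some random NP-hard problems in polynomial expected time. J. Algorithms **10** (1989) 451–489.
12. El Alaoui, A., Montanari, A., Sellke, M.: Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. Random Structures and Algorithms **63** (2023).
13. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20** (1992) 1893–1901.
14. Gallo, G., Grigoriadis, M.D., Tarjan, R.E.: A fast parametric maximum flow algorithm and applications. SIAM J. Comput. **18** (1989) 30–55.
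15. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoret. Comput. Sci. **1** (1976) 237–267.
16. Helmuth, T., Lee, H., Perkins, W., Ravichandran, M., Wu, Q.: Approximation algorithms for the random-field Ising model. arXiv:2108.11889.
17. Karrer, B., Newman, M.E.J.: Stochastic blockmodels and community structure in networks. Phys. Rev. E **83** (2011) 016107.
18. Luczak, M.J., McDiarmid, C.: Bisecting sparse random graphs. Random Structures and Algorithms **18** (2001) 31–38.
19. Nagano, K., Kawahara, Y., Aihara, K.: Size-constrained submodular minimization through minimum norm base. Proc. 28th ICML (2011).
20. Percus, A.G., Istrate, G., Gonçalves, B., Sumi, R.Z., Boettcher, S.: The peculiar phase structure of random graph bisection. J. Math. Phys. **49** (2008) 125219.
21. Picard, J.-C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Math. Programming Study **13** (1980) 8–16.
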